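# Barely Super-Polynomial Losses Find the Global Maximum Margin of Two-Layer Networks on Every Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the tail of the loss affects the implicit bias of gradient descent on wide two-layer networks with smooth, semialgebraic, 2-homogeneous units, such as the squared ReLU. We ask two questions: (a) is there a loss for which training reaches the *global* maximum margin on *every* dataset? (b) do all super-polynomial tails lead to the same margin, as they do for linear predictors? We answer the first positively and the second negatively. For tails $-\ell'(u)\approx\exp(-\log^\nu u)$ with $1<\nu<5/3$, infinite-width gradient flow reaches the global maximum margin whenever it fits the data, which it does from any large enough Gaussian initialization with zero output. We assume neither generic data nor convergence of the trajectory. With high probability, gradient descent with a small fixed step size reaches exactly the same margin at a sufficiently large finite width. The tail is restricted from both sides. The guarantee fails for polynomial tails, and it also fails for $\nu>2$ and for lighter tails, including the logistic loss.

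## 1 INTRODUCTION

An over-parameterized classifier can fit its training set in many ways, and the training algorithm decides which one is learned. For linear predictors and the logistic loss, gradient descent selects the maximum-margin separator (Soudry et al., 2018). Nacson et al. (2019) asked whether the exponential tail of that loss plays any special role. For linear networks, under convergence assumptions, they found that all regular super-polynomial tails lead to the maximum margin. They also found that the exponential tail has the best rate within a broad class.

For nonlinear networks the margin is not concave in the parameters. Gradient flow approaches stationary points of the margin problem (Lyu and Li, 2020; Ji and Telgarsky, 2020), but these need not be even local maxima (Vardi et al., 2022). The main global result is due to Chizat and Bach (2020). They proved that an infinitely wide two-layer network, trained with an exponentially tailed loss, reaches the global maximum margin *provided* that two normalized quantities converge. They left that convergence open, and recent extensions of mean-field global convergence remain conditional (Petit et al., 2026).

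We show that an unconditional guarantee depends on the tail of the loss:

1. *Is there a loss that maximizes the margin globally on every dataset?* Yes. It suffices that the tail be only slightly lighter than polynomial, for example $-\ell'(u)=\exp(-\log^{3/2}(1+u_+))$.
2. *Does this require infinite width or continuous time?* No. With high probability, a sufficiently wide finite network trained with a small fixed step size has limit margin exactly equal to the best margin over all widths.
3. *Would any super-polynomial tail do?* No. For $\exp(-\log^\nu u)$ with $\nu>2$, and for the exponential, logistic and probit losses, the limit margin can be an arbitrarily small fraction of the optimum.

## 2 SETUP AND REVIEW OF PREVIOUS RESULTS

Consider a dataset $\{x_n,y_n\}_{n=1}^N$ with $y_n\in\{-1,1\}$. A hidden unit, or neuron, with parameters $\theta\in\mathbb R^d$ computes $\psi(\theta,x)$. We write $\Phi_n(\theta)=y_n\psi(\theta,x_n)$.

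**Definition 1** [Admissible units]. The units are admissible if every $\Phi_n$ is positively 2-homogeneous, has a $\beta$-Lipschitz gradient, and is semialgebraic (its graph is described by finitely many polynomial inequalities).

The main example is the squared ReLU with bias,
$$\psi(\theta,x)=(\theta_+^\top(x,1))_+^2-(\theta_-^\top(x,1))_+^2,\qquad \theta=(\theta_+,\theta_-).$$
Other examples are quadratic activations, two-layer linear networks, and the smoothed ReLU $\frac a2\big(w^\top x+\sqrt{(w^\top x)^2+\epsilon^2|\theta|^2}\big)$ with $\theta=(a,w)$. The plain ReLU is not admissible. All units below are admissible.

A network is a square-integrable random vector $W$ with values in $\mathbb R^d$. Its outputs, loss and normalized margin are
$$q_n(W)=\mathbb E\,\Phi_n(W),\qquad \mathcal L(W)=\sum_{n=1}^N\ell(q_n(W)),\qquad \gamma(W)=\frac{\min_n q_n(W)}{\|W\|^2},$$
where $\|W\|^2=\mathbb E|W|^2$. At width $m$, the underlying probability space is $\{1,\dots,m\}$ with the uniform measure. The global maximum margin over all widths is
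$$\gamma^*=\max_{\mu}\min_n\int\Phi_n\,d\mu ,$$
where $\mu$ ranges over probability measures on the unit sphere. The data are *separable* if $\gamma^*>0$. For the squared ReLU this holds for all labels whenever the inputs are distinct (see Chizat and Bach, 2020, Section 2.4).

Put $\varphi=-\ell'$. Gradient flow and gradient descent (GD) are
$$\frac{dW}{dt}=-\nabla\mathcal L(W)=\sum_n\varphi(q_n)\nabla\Phi_n(W),\qquad W(t+1)=W(t)-\eta\nabla\mathcal L(W(t)).$$
At width $m$, the latter is ordinary GD with step size $m\eta$. The *example weights* are $\lambda_n=\varphi(q_n)/\sum_k\varphi(q_k)$. They lie in the probability simplex $\Delta$.

**Definition 2** [Spread initialization]. The law $\mu_0$ of $W(0)$ is spread if it has a finite second moment and gives positive mass to every nonempty open cone. A Gaussian is an example.

**Theorem 1** (Theorem 3 in Chizat and Bach (2020), rephrased for admissible units). *Suppose the units are closed under negation, the $\Phi_n$ are linearly independent, the loss is logistic or exponential, and $\mu_0$ is spread. If the example weights converge, and the $|\theta|^2$-weighted distribution of neuron directions converges weakly, then its limit attains $\gamma^*$.*

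Theorem 2 of Nacson et al. (2019), for linear networks, has a similar form. It assumes that the loss vanishes and that the parameters and the gradients converge in direction.

## 3 MAIN RESULTS

### 3.1 Wide networks with slow tails

We describe a tail by its local polynomial degree
$$p(u)=\frac{u\,\ell''(u)}{-\ell'(u)},\qquad P(\sigma)=p(e^\sigma).$$
In the notation $\ell'=-e^{-f}$ of Nacson et al. (2019), we have $p(u)=uf'(u)$. Their super-polynomial condition is $p(u)\to\infty$.

**Assumption 1** [Regular tail]. The loss is convex and $C^2$, with $\ell'<0$ and $\ell(\infty)=0$. For some $u_0>0$, $p$ is nondecreasing on $[u_0,\infty)$.

**Assumption 2** [Slow tail]. $P(\sigma)\to\infty$, and for some $\rho>3/2$ the function $P^\rho$ is Lipschitz for large $\sigma$.

**Remark 1.** For $\nu>1$, define $\ell_\nu$ by $-\ell_\nu'(u)=\exp(-\log^\nu(1+u_+))$ and $\ell_\nu(\infty)=0$. Then $p(u)=\nu\frac{u}{1+u}\log^{\nu-1}(1+u)$ for $u>0$, so Assumption 1 holds. If $\nu<5/3$, Assumption 2 holds with $\rho=1/(\nu-1)$. Slower growth of $p$, as for the tail $u^{-\log\log u}$, is also allowed. The logistic and exponential losses satisfy Assumption 1 only.

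We say that the flow *fits the data* if $\mathcal L(W(t))<\ell(u_0)$ at some time.

**Theorem 2.** *Let Assumptions 1 and 2 hold. For every dataset and every spread initialization, if the gradient flow fits the data, then $\mathcal L(W(t))\to0$ and*
$$\lim_{t\to\infty}\gamma(W(t))=\gamma^*.$$
*Moreover, $\lambda(t)$ converges, and its limit is dual optimal: $\max_{|\theta|=1}\sum_n\lambda^*_n\Phi_n(\theta)=\gamma^*$.*

The proof is sketched in Appendix B and given in Appendix D. Fitting can be guaranteed in advance, as we show in Appendix C.

**Proposition 1.** *Let Assumption 1 hold and let the data be separable. Suppose $W_0$ has a spread law and $q_n(W_0)\ge0$ for all $n$. Then the flow started at $\alpha W_0$ fits the data for all large enough $\alpha$.*

### 3.2 Finite width and fixed step size

**Theorem 3.** *In the setting of Theorem 2, suppose the flow from $\mu_0$ fits the data. Draw $m$ neurons independently from $\mu_0$ and run GD. There is $\eta_0>0$ such that, with probability tending to one as $m\to\infty$, for every $\eta\in(0,\eta_0]$,*
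$$\lim_{t\to\infty}\gamma(W(t))=\gamma^*.$$

The limit in $t$ is taken at fixed $m$ and $\eta$, and there is no approximation error. The proof is in Appendix E. Together with Proposition 1, this gives a statement with no hypothesis on the trajectory.

**Corollary 1.** *Take any distinct inputs and any labels. Train a squared-ReLU network by GD on the loss $\ell_{3/2}$, from a centered isotropic Gaussian initialization of large enough variance. If the step size is small enough and the width is large enough, then with high probability the margin converges to $\gamma^*$.*

### 3.3 Heavier and lighter tails

**Theorem 4.** *Let Assumption 1 hold.*

1. *If $p$ is bounded on $[u_0,\infty)$, there are admissible units, two examples and a spread initialization for which the flow has $\mathcal L\to0$ but $\gamma(W(t))\not\to\gamma^*$.*
2. *Suppose $P(\sigma)\ge\sigma^{1+\kappa}$ for some $\kappa>0$ and all large $\sigma$. For every $\Gamma>1$ there are admissible units on $\mathbb R^3$, two examples and a spread initialization for which the flow has $\mathcal L\to0$ and $\limsup_t\gamma(W(t))\le\gamma^*/\Gamma$. This remains true if the initialization is multiplied by any $\alpha\ge1$.*

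The examples are in Appendix F. The table shows whether the conclusion of Theorem 2 holds for all admissible problems.

| Tail of $-\ell'(u)$ | Always reaches $\gamma^*$? |
|---|---|
| $u^{-p}$, $p>1$ | no |
| $\exp(-\log^\nu u)$, $1<\nu<5/3$ | **yes** |
| $\exp(-\log^\nu u)$, $5/3\le\nu\le2$ | not settled here |
| $\exp(-\log^\nu u)$, $\nu>2$ | no |
| $\exp(-u^\nu)$, $\nu>0$; logistic | no |

## 4 DISCUSSION

For linear predictors, the choice among regular super-polynomial tails affects only the speed of margin maximization. Theorems 2 and 4 show that for two-layer networks it can also affect the limit. The tail acts as a cooling schedule: at squared norm $M$, the network ascends a soft minimum of its log-margins at temperature about $1/p(M)$. A polynomial tail never cools to zero. A light tail cools so quickly that a vanishing fraction of the neurons can keep changing which examples matter. Slow tails avoid both problems.

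The results have several limits. We have not determined what happens for $5/3\le\nu\le2$. Theorem 3 gives no bound on the width or the training time. The units and the initialization in the second part of Theorem 4 are purpose-built, and we do not claim that the logistic loss fails for squared-ReLU networks with Gaussian initialization. Finally, our proof uses the semialgebraicity of the units in an essential way, whereas Theorem 1 also holds for subanalytic units.

# Appendix

## A Additional Related Work

Rosset et al. (2004) gave a tail condition under which the regularization path of a linear model maximizes the margin. Ji et al. (2020) showed that GD on a convex loss has the same limit direction as that path. In both works a tail can be too heavy, but never too light.

For two-layer networks, Wei et al. (2019) reach global optimality using explicit regularization and a perturbed flow. Ji and Telgarsky (2020) obtain approximate global optimality for squared-ReLU networks under a covering condition on the trajectory.

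We borrow several ideas.

- The smoothed margin, and its near-monotonicity in discrete time, are from Lyu and Li (2020).
- The last step of the proof of Theorem 2 is the trapping argument of Chizat and Bach (2018, 2020).
- Ji and Telgarsky (2020) used o-minimal geometry to prove directional convergence at finite width.
- Bounding near-critical values through paths of bounded length is standard; see Kurdyka et al. (2000).
- The contrast between slow and fast schedules appears for convex problems in Attouch and Cominetti (1996).
- Proposition 1 is a lazy-training argument (Chizat et al., 2019).

## B Tail Analysis: Proof Sketch

This section is informal. The trapping argument gives global optimality once the example weights converge. The difficulty is that a stationary point of the margin can have a continuum of Lagrange multipliers, among which the weights could wander.

In the time $\sigma=\log\|W\|^2$, the normalized network follows the gradient of a soft minimum at temperature $\tau\approx1/P(\sigma)$. We show that wherever this gradient is $o(\tau)$, the weights are close to one of boundedly many points. After magnification by $1/\tau$, stationarity becomes an *algebraic* relation between outputs and weights, while the soft minimum imposes an *exponential* one. By Ax's theorem, the two cannot both hold along a curve. We then show that, with slow cooling, the flow does not have enough energy left to travel between these points.

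## C Preliminaries and Auxiliary Lemmas

### C.1 Notation

Let $M=\|W\|^2$, $\bar W=W/\|W\|$, $h=q/M$, $Z=\sum_n\varphi(q_n)$ and $V_\lambda=\sum_n\lambda_n\Phi_n$. We write $\nabla^\perp$ for the gradient along a unit sphere. By Euler's identity, $\nabla^\perp q_n=\nabla q_n(\bar W)-2h_n\bar W$. Hence
$$\|\nabla\mathcal L\|^2=Z^2M\big(4(\lambda^\top h)^2+D\big),\qquad D=\Big\|\sum_n\lambda_n\nabla^\perp q_n\Big\|^2. \tag{1}$$

The field $\nabla\mathcal L$ is Lipschitz on bounded sets, and $\|W(t)-W(0)\|^2\le t\,\mathcal L(W(0))$. So the flow exists for all time. Change time by $ds=Z\,dt$. Each neuron then solves $d\theta/ds=\nabla V_\lambda(\theta)$, and with $\xi=\theta/|\theta|$,
$$\frac{d\xi}{ds}=\nabla^\perp V_\lambda(\xi),\qquad \frac{d\log|\theta|^2}{ds}=4V_\lambda(\xi),\qquad \frac{d\log M}{ds}=4\lambda^\top h. \tag{2}$$
We have $s\to\infty$. Otherwise $W$ would stay bounded, so $Z=ds/dt$ would be bounded below.

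Throughout, $C$ denotes constants that do not depend on time.

### C.2 The smoothed margin

When $\mathcal L<\ell(u_0)$, put $\bar q=\ell^{-1}(\mathcal L)$. Then $u_0<\bar q\le\min_nq_n$.

**Lemma 1.** *Let Assumption 1 hold and let $p\to\infty$.*

1. *If $\mathcal L<\ell(u_0)$, then $\bar q\varphi(\bar q)\le ZM\lambda^\top h$.*
2. *If $M\to\infty$ with $\bar q/M$ bounded below by a positive constant, then $\bar q/\min_nq_n\to1$ and $\lambda_n(h_n-\min_kh_k)\to0$.*
3. *If the flow fits the data, then from that time on all $h_n\ge\gamma_0$ for some $\gamma_0>0$. Moreover $M\to\infty$, $\mathcal L\to0$, and $\gamma(W)$ and $\lambda^\top h$ converge to a common limit $\gamma_\infty$.*

*Proof.* Let $E(u)=u\varphi(u)/\ell(u)$. Then
$$\frac1{E(u)}=\int_1^\infty\exp\Big(-\int_1^r p(uv)\frac{dv}{v}\Big)dr .$$
So $E$ is nondecreasing on $[u_0,\infty)$, and $E\to\infty$ by dominated convergence. Part 1 follows from
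$$\sum_nq_n\varphi(q_n)=\sum_nE(q_n)\ell(q_n)\ge E(\bar q)\mathcal L=\bar q\varphi(\bar q).$$

Since $\ell(\min q)\ge\mathcal L/N$, we have $\log(\min q/\bar q)\le\log N/E(\bar q)$. Also $\lambda_n\le(\min h/h_n)^{p(\min q)}$. These two bounds give part 2.

Along the flow, $d\bar q/dt=\|\nabla\mathcal L\|^2/\varphi(\bar q)$. By part 1, (1) and (2),
$$\frac d{ds}\log\frac{\bar q}M\ge \frac D{\lambda^\top h}\ge0.$$
So $\bar q/M$ increases to a finite limit, and $M\to\infty$ by (2). Part 2 then gives part 3. ∎

### C.3 Proof of Proposition 1

For every $\lambda\in\Delta$ we have $\max_{|\theta|=1}V_\lambda\ge\gamma^*>0$. So $\nabla V_\lambda\ne0$ on an open cone, and by compactness $\kappa=\min_\lambda\|\nabla V_\lambda(W_0)\|>0$.

We have $\|W(s)-W(0)\|\le(e^{\beta s}-1)\|W(0)\|$. Hence there is $s_1>0$, independent of $\alpha$, with $\|\nabla V_\lambda(W(s))\|\ge\alpha\kappa/2$ on $[0,s_1]$.

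While $\mathcal L\ge\ell(u_0)$, convexity gives $Z\ge Z_0:=\varphi(\ell^{-1}(\ell(u_0)/N))$. Therefore $d\mathcal L/ds\le-Z_0\alpha^2\kappa^2/4$. Initially $\mathcal L\le N\ell(0)$, so for large $\alpha$ the loss falls below $\ell(u_0)$ before time $s_1$. ∎

### C.4 Reduction to finitely many neurons

Let $m_0=N^2+N+1$. For $\Theta=(\theta_1,\dots,\theta_{m_0})$, with the Euclidean norm, put $q_n(\Theta)=\sum_j\Phi_n(\theta_j)$.

**Lemma 2.** *For every unit-norm network $\bar W$ there is a unit-norm $\Theta$ with the same values of all $q_n$ and all $\langle\nabla^\perp q_n,\nabla^\perp q_k\rangle$.*

*Proof.* By homogeneity, the vector $(q_n,\langle\nabla q_n,\nabla q_k\rangle)_{n,k}$ is an average of $(\Phi_n,\nabla\Phi_n^\top\nabla\Phi_k)_{n,k}$ over the unit sphere. By Carathéodory's theorem it is an average over $m_0$ points $\xi_j$, with weights $w_j$. Take $\theta_j=\sqrt{w_j}\,\xi_j$, and use $\langle\nabla^\perp q_n,\nabla^\perp q_k\rangle=\langle\nabla q_n,\nabla q_k\rangle-4q_nq_k$. ∎

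We use this lemma only at individual times. We never lift a trajectory.

### C.5 Results that we cite

*Definable* means definable in the real field with exponentiation, which is o-minimal (Wilkie, 1996). For (T1)–(T3), see van den Dries (1998).

- **(T1)** A definable family of nonempty sets has a definable selection. The selection can be taken semialgebraic if the family is.
- **(T2)** The one-variable functions of a definable family are $C^1$ and monotone between a uniformly bounded number of break points. In particular, a definable $f$ has a limit, possibly infinite, as $\tau\downarrow0$. If $f$ is bounded, applying this to $\tau f'$ gives $\tau f'(\tau)\to0$.
- **(T3)** The members of a definable family of subsets of a ball have a uniformly bounded number of connected components. Two points of a component are joined within it by a piecewise $C^1$ path of uniformly bounded length. (Cell decomposition gives a definable family of paths, and (T2) bounds their length.)
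- **(T4)** A Hausdorff limit of uniformly bounded compact sets from one semialgebraic family is semialgebraic (Bröcker, 1992; Lion and Speissegger, 2004).
- **(T5)** If $y_1,\dots,y_k\in r\,\mathbb C[[r]]$ are linearly independent over $\mathbb Q$ and $k\ge1$, then $\mathbb C(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})$ has transcendence degree at least $k+1$ over $\mathbb C$ (Ax, 1971).

## D Proof of Theorem 2

Take $\gamma_0$ from Lemma 1. On unit-norm networks with all $q_n\ge\gamma_0$, and for $0<\tau\le1$, define
$$g_n=\log q_n,\qquad F_\tau=-\tau\log\sum_ne^{-g_n/\tau},\qquad \pi_{\tau,n}=e^{-(g_n-F_\tau)/\tau},\qquad R_\tau=\|\nabla^\perp F_\tau\|.$$
Then $\pi_\tau\in\Delta$ and $\nabla^\perp F_\tau=\sum_n\pi_{\tau,n}\nabla^\perp g_n$. Also $|\partial_\tau F_\tau|\le\log N$, because $-\partial_\tau F_\tau$ is the entropy of $\pi_\tau$. The maps $g_n$ and $\nabla^\perp g_n$ are bounded and Lipschitz.

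Let $S=\{\Theta:|\Theta|=1,\ \min_nq_n(\Theta)\ge\gamma_0\}$, a compact semialgebraic set. By Lemma 2, the values of $F_\tau$, $\partial_\tau F_\tau$, $\pi_\tau$ and $R_\tau$ at any such network are attained simultaneously at a point of $S$. By (T3), there are $J$ and $C$ such that, for all $\tau$ and $r$,
$$\{\Theta\in S:R_\tau\le r\}\text{ has at most $J$ components, and $F_\tau$ varies by at most $Cr$ on each.}\tag{3}$$

### D.1 Rigidity of the example weights

**Lemma 3.** *Let $A\subset\mathbb R^I\times\mathbb R_{>0}^I$ be compact and semialgebraic. Suppose $a^\top\zeta'=0$ along every semialgebraic $C^1$ curve $(\zeta,a)$ in $A$. Then only finitely many $\zeta$ satisfy $(\zeta,e^{-\zeta})\in A$, where the exponential is taken coordinatewise.*

*Proof.* These $\zeta$ form a compact semianalytic set. If it is infinite, it contains a nonconstant analytic arc $\zeta(r)$. Let $H$ be the smallest subspace defined over $\mathbb Q$ that contains all $\zeta(r)-\zeta(0)$, and let $k=\dim H\ge1$. Then $k$ of the functions $\zeta_n-\zeta_n(0)$ are linearly independent over $\mathbb Q$. By (T5), the coordinates of $(\zeta,e^{-\zeta})$ generate a field of transcendence degree at least $k+1$.

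The arc $(\zeta,e^{-\zeta})$ lies in
$$T=\{(\zeta,a):\ \zeta-\zeta(0)\in H,\ \ \log a+\zeta(0)\in H\}.$$
This is a manifold of dimension $2k$. It is semialgebraic because $H$ is cut out by integer equations. Its tangent vectors are $(u,(a_nv_n)_n)$ with $u,v\in H$. On two such vectors, the form $\sum_nda_n\wedge d\zeta_n$ equals $\sum_na_n(v_nu_n'-v_n'u_n)$. Since every $a_n>0$, this form is nondegenerate on $T$.

The form $a^\top d\zeta$ vanishes on each smooth cell of $A\cap T$, and hence so does its differential. These cells are therefore isotropic, and $\dim(A\cap T)\le k$. An analytic arc in a semialgebraic set of dimension at most $k$ has transcendence degree at most $k$. This is a contradiction. ∎

**Lemma 4.** *For every $\delta>0$ there is $\epsilon>0$ such that, for all $\tau\le\epsilon$, the image under $\pi_\tau$ of each component of $\{\Theta\in S:R_\tau\le\epsilon\tau\}$ has diameter at most $\delta$.*

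*Proof.* Suppose not. Then there are $\epsilon_i,\tau_i\to0$ and components $S_i$ whose images $\Pi_i\subset\Delta$ have diameter greater than $\delta$. Along a subsequence, $\Pi_i$ converges to a set $\Pi$, with Hausdorff distance $\kappa_i\to0$. The set $\Pi$ is connected and is not a point, so it is uncountable. Hence there are an index set $I$ and $\kappa>0$ such that
$$\text{infinitely many }a\in\Pi\text{ have }a_n>\kappa\text{ for }n\in I\text{ and }a_n=0\text{ for }n\notin I.\tag{4}$$

**Step 1: magnification.** Let $F_i$ be one of the values of $F_{\tau_i}$ on $S_i$. By (3), $F_{\tau_i}=F_i+o(\tau_i)$ on $S_i$. Define
$$\zeta_n(\Theta)=\frac{e^{-F_i}q_n(\Theta)-1}{\tau_i}.$$
On $S_i$ we have $(g_n-F_i)/\tau_i=-\log\pi_{\tau_i,n}+o(1)$, and $g_n-F_i$ is bounded. Two things follow. First, $\pi_{\tau_i,n}(1+\zeta_n^2)^2\le C_0$ on $S_i$ for a constant $C_0$. Second, $\zeta_n=-\log\pi_{\tau_i,n}+o(1)$ at the points of $S_i$ where $\pi_{\tau_i,n}\ge\kappa/2$.

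Let $B_i$ be the set of $(\Theta,a)\in S\times\Delta$ satisfying
$$\Big\|\sum_na_n\nabla^\perp g_n\Big\|\le\epsilon_i\tau_i,\qquad a_n(1+\zeta_n^2)^2\le C_0\ \ (\text{all }n),$$
$$a_n\ge\kappa/2\ \ (n\in I),\qquad a_n\le\kappa_i\ \ (n\notin I).$$
Let $A_i$ be its image under $(\Theta,a)\mapsto(\zeta_I,a_I)$.

Here $a$ is a free variable and $\nabla^\perp g_n=\nabla^\perp q_n/q_n$. So the $A_i$ belong to one *semialgebraic* family, with parameters $\epsilon_i,\tau_i,e^{-F_i},\kappa_i$. They are compact and uniformly bounded. By (T4), a subsequence converges to a compact semialgebraic set $A$. This set contains $(-\log a_I,a_I)$ for each $a$ in (4).

We obtain a contradiction once we verify the hypothesis of Lemma 3 for $A$.

**Step 2: paths in $B_i$.** Consider a $C^1$ path in $B_i$ on which all coordinates of $\Theta$ and $\zeta$ are monotone. Its $\Theta$-length is bounded by a constant. Since $dg_n=\tau_ie^{F_i-g_n}d\zeta_n$,
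$$\Big|\int\sum_na_ne^{F_i-g_n}d\zeta_n\Big|\le C\epsilon_i .$$
For $n\notin I$ we have $a_n\le\sqrt{\kappa_iC_0}/(1+\zeta_n^2)$, so these terms contribute $O(\sqrt{\kappa_i})$. For $n\in I$, $\zeta_n$ is bounded and $e^{F_i-g_n}=1+O(\tau_i)$. Thus $\int a_I^\top d\zeta_I=o(1)$, uniformly over such paths.

**Step 3: passing to the limit.** Take a semialgebraic $C^1$ curve in $A$, defined on a compact interval. By (T1), choose for each of its points a point of $B_i$ whose image is nearest to it, semialgebraically in all parameters. The images converge uniformly to the curve.

By (T2), the chosen paths are as in Step 2 between boundedly many break points. Pass to a subsequence along which the break points converge. On any compact interval avoiding their limits, the functions $\zeta_I$ have uniformly bounded variation. So $\int a_I^\top d\zeta_I$ converges to the same integral along the limit curve. By Step 2, that integral is zero. By continuity, $a^\top\zeta'=0$ along the whole curve. ∎

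### D.2 The dynamics

Use the time $\sigma=\log M$, and denote derivatives in $\sigma$ by dots. Put
$$\tau=\frac1{P(\sigma)-1},\qquad a_n=\frac{\lambda_nh_n}{\lambda^\top h}.$$
Write $F,R,\pi$ for the values of $F_\tau,R_\tau,\pi_\tau$ along the flow. By Assumption 2, $\tau^{-\rho}$ is Lipschitz for large $\sigma$. So $|\dot\tau|\le C\tau^{1+\rho}$, and $\tau$ changes by a bounded factor on the window
$$I_\sigma=[\sigma,\ \sigma+\tau(\sigma)^{-\rho}].$$

**Lemma 5.** *We have $a=\pi+O(\tau^\rho)$, and*
$$\dot{\bar W}=\tfrac14\nabla^\perp F_\tau+O(\tau^\rho),\qquad \dot F=\tfrac14R^2+O(\tau^\rho R)+\dot\tau\,\partial_\tau F_\tau.\tag{5}$$

*Proof.* The weight $a_n$ is proportional to $u\varphi(u)$ at $\log u=\sigma+g_n$, and $d\log(u\varphi(u))/d\log u=1-p(u)$. Within a bounded distance of $\sigma$, we have $P-1=(1+O(\tau^\rho))/\tau$. Hence $a_n$ is proportional to $\exp(-x_n(1+O(\tau^\rho)))$, where $x_n=(g_n-\min g)/\tau\ge0$. The first claim now follows from
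$$|e^{-x(1+b)}-e^{-x}|\le C|b|\qquad(x\ge0,\ |b|\le1/2).\tag{6}$$
We have $d\bar W/ds=\sum_n\lambda_n\nabla^\perp q_n$ and $d\sigma/ds=4\lambda^\top h$. So $\dot{\bar W}=\frac14\sum_na_n\nabla^\perp g_n$, which gives (5). ∎

**Lemma 6.** *For some $k\in(3/2,\rho)$ and all large $\sigma$, $\ \int_{I_\sigma}R^2\le C\tau(\sigma)^k$.*

*Proof.* For $0\le k<\rho$, let $(H_k)$ be the statement $\liminf R/\tau^k<\infty$. We show that $(H_k)$ implies the integral bound with exponent $k$. That bound gives a time in each window with $R^2\le C\tau^{k+\rho}$, so it implies $(H_{(k+\rho)/2})$. Since $(H_0)$ holds, finitely many iterations prove the lemma.

Assume that $R\le A\tau^k$ at arbitrarily late times, where $A>0$.

**Step 1: strips.** Take the closed $\tau^k$-neighborhood of the compact set $\{F_\tau(\Theta):\Theta\in S,\ R_\tau\le A\tau^k\}$. By (3), it is a finite union of disjoint intervals of length $O(\tau^k)$, which we call strips. For small $\tau$, their number is constant and their endpoints are definable $C^1$ functions of $\tau$. If $F_\tau(\Theta)$ is an endpoint, then $R_\tau(\Theta)>A\tau^k$.

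Let $b(\tau)$ be an endpoint of a strip. We claim that for small $\tau$, and all $\Theta\in S$ with $F_\tau(\Theta)$ in that strip,
$$\tau\,|\partial_\tau F_\tau(\Theta)-b'(\tau)|\le C\,(R_\tau(\Theta)+\tau^k).\tag{7}$$
By (T1), choose a definable $\Theta(\tau)$ that maximizes the ratio of the left side to $R_\tau+\tau^k$. The function $e(\tau)=F_\tau(\Theta(\tau))-b(\tau)$ is $O(\tau^k)$. Apply (T2) to the bounded functions $e/\tau^k$ and $\Theta$. This gives $\tau e'=O(\tau^k)$ and $\tau\Theta'\to0$. Now (7) follows from
$$e'=\partial_\tau F_\tau-b'+\langle\nabla^\perp F_\tau,\Theta'\rangle.$$

**Step 2: confinement.** By (5) and (7), whenever $F$ lies in a strip with endpoint $b$,
$$\frac d{d\sigma}\big(F-b(\tau)\big)\ge\tfrac14R^2-C\tau^\rho(R+\tau^k)\ge\tfrac18R^2-C\tau^{\rho+k}.\tag{8}$$
When $F=b(\tau)$ we have $R>A\tau^k$. Since $k<\rho$, the right side of (8) is then positive at late times. So each of the finitely many functions $F-b(\tau)$ eventually has constant sign.

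By $(H_k)$, $F$ visits some fixed strip at arbitrarily late times. It therefore stays in that strip eventually. Integrating (8) over $I_\sigma$ gives $\int_{I_\sigma}R^2\le C\tau^k$. ∎

**Lemma 7.** *The example weights $\lambda$ converge.*

*Proof.* By Lemmas 1 and 5, $\lambda-\pi\to0$. So it suffices to show that $\pi$ converges.

**Step 1: $\pi$ is always close to its value at a near-critical time.** Fix $\epsilon>0$. Given a large $\sigma$, let $\sigma_1$ be the first time at or after $\sigma$ at which $R\le\epsilon\tau$. Below, a subscript $1$ denotes values at $\sigma_1$, and $\tau$ means $\tau(\sigma)$.

By Lemma 6, $\sigma_1$ exists and $\sigma_1-\sigma=O(\tau^{k-2})=o(\tau^{-\rho})$. Hence $\tau_1/\tau\to1$. Between the two times, $R$ is at least of order $\tau$, so it dominates the $O(\tau^\rho)$ error in (5). The length $\Lambda$ of the path of $\bar W$ between them therefore satisfies
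$$\Lambda\le\int_\sigma^{\sigma_1} R\le\frac C\tau\int_\sigma^{\sigma_1} R^2=O(\tau^{k-1})=o(\sqrt\tau).$$
Similarly, (5) and $|\partial_\tau F_\tau|\le\log N$ give
$$|F_{\tau_1}(\bar W_1)-F_{\tau_1}(\bar W)|\le\int_\sigma^{\sigma_1} R^2+2|\tau-\tau_1|\log N=o(\tau).$$

Keep the vector $\pi_1$ fixed, and regard $\pi_1^\top g$ as a function of the network. Its gradient along the sphere is Lipschitz and has norm at most $\epsilon\tau_1$ at $\bar W_1$. So
$$|\pi_1^\top(g(\bar W)-g(\bar W_1))|\le\Lambda(\epsilon\tau_1+C\Lambda)=o(\tau).$$
The definition of $\pi_\tau$ gives the identity
$$\tau_1\,\mathrm{KL}\big(\pi_1\,\|\,\pi_{\tau_1}(\bar W)\big)=\pi_1^\top\big(g(\bar W)-g(\bar W_1)\big)+F_{\tau_1}(\bar W_1)-F_{\tau_1}(\bar W).$$
So this divergence tends to zero. By Pinsker's inequality and (6), $\pi(\sigma)-\pi(\sigma_1)\to0$.

**Step 2: counting limit points.** Let $\Pi_\epsilon(\tau)=\pi_\tau(\{\Theta\in S:R_\tau\le\epsilon\tau\})$, and let $a^*$ be a limit point of $\pi$. By Step 1 and Lemma 2, $\operatorname{dist}(a^*,\Pi_\epsilon(\tau))\to0$ along some sequence $\tau\to0$. This distance is a definable function of $\tau$. By (T2), it tends to zero as $\tau\to0$.

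The limit points of $\pi$ form a connected set. If there is more than one, we can choose $J+1$ of them with pairwise distances greater than $3\delta$, for some $\delta>0$. Take $\epsilon$ from Lemma 4. For small $\tau$, all $J+1$ points are within $\delta$ of $\Pi_\epsilon(\tau)$. But $\Pi_\epsilon(\tau)$ is a union of at most $J$ sets of diameter at most $\delta$. This is a contradiction. ∎

### D.3 Conclusion of the proof

Let $\lambda\to\lambda^*$ and $V=V_{\lambda^*}$. We have $\gamma_\infty\le\gamma^*\le\max_{|\xi|=1}V(\xi)$. Suppose that $\gamma_\infty<\max V$.

Since $V$ is semialgebraic, it has finitely many critical values on the sphere. Choose a regular value $c\in(\gamma_\infty,\max V)$. For large $s$ we have $\langle\nabla^\perp V,\nabla^\perp V_{\lambda(s)}\rangle>0$ on $\{V=c\}$. So from some time $s_0$ on, no neuron direction leaves the nonempty open set $\{V>c\}$.

The map $\theta(0)\mapsto\theta(s_0)$ is a homeomorphism that commutes with positive scalings. Since $\mu_0$ is spread, a positive mass of neurons has direction in $\{V>c\}$ at time $s_0$. By (2), their squared norms grow at least like $e^{(4c-o(1))s}$. But $M=e^{(4\gamma_\infty+o(1))s}$, a contradiction. Hence $\gamma_\infty=\gamma^*=\max V$. ∎

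## E Proof of Theorem 3

**Step 1: a gap below $\gamma^*$.** Consider the pairs $(\Theta,\lambda)$ with $|\Theta|=1$ and $\lambda\in\Delta$ such that
$$\sum_n\lambda_n\nabla^\perp q_n=0,\qquad \lambda_n(q_n-\min q)=0\quad\text{for all }n.$$
Split this semialgebraic set into finitely many connected $C^1$ cells on which the support of $\lambda$ is constant. Along a curve in a cell, the derivative of $\min q$ is $\lambda^\top q'=0$. So $\min q$ takes finitely many values, which we call stationary values. Choose $0<\gamma_1<\gamma_2<\gamma^*$ such that $[\gamma_1,\gamma^*)$ contains none of them.

**Step 2: finite time.** By Theorem 2 and Lemma 1, at some time $T$ the flow satisfies $\bar q/M>\gamma_2$ and $M>\max(1,2u_0/\gamma_1)$.

The empirical law of the initial neurons converges to $\mu_0$ in the 2-Wasserstein distance, almost surely. An optimal coupling places both networks in one $L^2$ space. There, GD is the Euler scheme of a field that is Lipschitz on bounded sets, with constants independent of $m$. By Grönwall's inequality, the same two inequalities hold for GD at step $\lfloor T/\eta\rfloor$, provided that $\eta$ and the Wasserstein distance are small enough.

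**Step 3: one later step.** Suppose an iterate satisfies $\bar q/M\ge\gamma_1$ and $M\ge\max(1,2u_0/\gamma_1)$. Put $\delta=\eta Z$, and mark the next iterate by $+$. The constants below do not depend on $m$ or $\eta$.

For $u\ge u_0$ we have $\varphi(u)\le C/u$ and $p(u)\le C\sqrt u$. So $\delta\le C\eta/M$. On the segment between the two iterates, each $q_n$ changes by a factor $1+O(\delta)$, and each $\varphi(q_n)$ by a factor $e^{O(\delta\sqrt M)}=O(1)$. Hence $\nabla\mathcal L$ is $CZ\sqrt M$-Lipschitz on this segment, and
$$\mathcal L-\mathcal L_+\ge\eta\|\nabla\mathcal L\|^2(1-C\delta\sqrt M).$$
Convexity gives $\bar q_+-\bar q\ge(\mathcal L-\mathcal L_+)/\varphi(\bar q)$. By (1) and Lemma 1,
$$\frac{\bar q_+}{\bar q}\ge1+\delta\Big(4\lambda^\top h+\frac D{\lambda^\top h}\Big)(1-C\delta\sqrt M),\qquad 0\le\frac{M_+}M-1-4\delta\lambda^\top h\le C\delta^2.$$
Therefore
$$\log\frac{\bar q_+}{M_+}-\log\frac{\bar q}M\ \ge\ \frac{\delta D}{\lambda^\top h}-C\delta^2\sqrt M\ \ge\ \frac{\delta D}{\lambda^\top h}-C\eta\big(M^{-1/2}-M_+^{-1/2}\big).\tag{9}$$

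**Step 4: the limit.** The error terms in (9) telescope to at most $C\eta$. If $C\eta<\log(\gamma_2/\gamma_1)$, induction shows that $\bar q/M\ge\gamma_1$ at all later steps. Then (9) shows that $\bar q/M$ converges and that $\sum\delta D<\infty$.

If $M$ were bounded, $\delta$ would be bounded below, and $M$ would grow geometrically. So $M\to\infty$, and hence $\sum\delta=\infty$. Thus $D\to0$ along a subsequence.

By Lemma 1, $\gamma(W)$ has the same limit as $\bar q/M$, and $\lambda_n(h_n-\min h)\to0$. By Lemma 2 and compactness, this limit is a stationary value. It lies in $[\gamma_1,\gamma^*]$, so it equals $\gamma^*$. ∎

## F Examples: Proof of Theorem 4

### F.1 Example: polynomial tails

Let $\Phi_1=\theta_1^2$ and $\Phi_2=2\theta_2^2$ on $\mathbb R^2$, with Gaussian initialization. Then
$$\frac{d\log q_1}{dt}=4\varphi(q_1),\qquad \frac{d\log q_2}{dt}=8\varphi(q_2).$$
Both outputs diverge, so $\mathcal L\to0$.

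Since $M=q_1+q_2/2$, convergence of the margin to $\gamma^*$ would require $q_1/q_2\to1$. Because $p$ is bounded, this would give $\varphi(q_1)/\varphi(q_2)\to1$. Then $\log q_2/\log q_1\to2$, a contradiction. ∎

### F.2 Example: light tails

We define $\Phi_{1}=U+Y$ and $\Phi_2=U-Y$ on the unit sphere of $\mathbb R^3$, and extend them homogeneously. Then $V_\lambda=U+cY$, where $c=\lambda_1-\lambda_2\in[-1,1]$. We use the height $z=\xi_3$ and the longitude coordinate $v=\xi_2/\sqrt{\xi_1^2+\xi_2^2}$.

Northern neurons will make $c$ switch forever between values near $-1$ and values near $1$. The good neurons lie in the south, and the switching will sweep them away before they can grow.

**Step 1: the northern hemisphere.** Choose an integer $k\ge3$ such that $b=1/(k-2)$ satisfies $kb<1+\kappa$. For $z>0$, put
$$U=1-z^k,\qquad Y=\epsilon_0z^k\chi(z)\,\omega(v/z),\qquad \omega(r)=\operatorname{sign}(r)\big((|r|-1)(3-|r|)\big)_+^3 .$$
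Here $\chi$ is a $C^2$ piecewise polynomial with values in $[0,1]$, equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,1]$. Choose $\epsilon_0>0$ so that $|Y|\le z^k$ and $|\nabla^\perp Y|\le z^{k-1}/10$.

The estimates in Steps 1 and 2 hold for every function $c(s)\in[-1,1]$, with uniform constants. The height of a northern neuron never increases. For $0<z\le1/2$,
$$\tfrac k2z^{k-1}\le-\frac{dz}{ds}\le2kz^{k-1},\qquad\Big|\frac{dv}{ds}\Big|\le\frac17\Big|\frac{dz}{ds}\Big|.$$
Outside the sector $1\le|v|/z\le3$, the coordinate $v$ is constant. Inside it, $\log(|v|/z)$ grows at least $6/7$ as fast as $-\log z$. Since $3^{7/6}<4$, we obtain
$$Y(\xi(s))\ne0\ \Longrightarrow\ \tfrac14|v(0)|\le z(s)\le|v(0)|\ \text{ and }\ \operatorname{sign}Y=\operatorname{sign}v(0).\tag{10}$$

**Step 2: the initialization.** Place atom $j\ge1$ on the unit sphere at $z=1/4$ and $v=(-1)^j32^{-j}$, with mass proportional to $j^{-2}$. Let $\mu_0$ give total mass $1-\epsilon_1$ to these atoms and mass $\epsilon_1\le1/2$ to the uniform measure on the sphere. This law is spread.

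All atoms have $z(s)\asymp(1+s)^{-b}$, and the heights of any two differ by a factor of at most $4$. By (10), at most one atom has $Y\ne0$ at any time. Since $1-2z^k\le V_\lambda\le1$ and $kb>1$, every atom has $|\theta|^2\asymp e^{4s}$.

Let $s_j$ be the time at which atom $j$ has $|v|/z=2$. By (10), these times increase and $s_j\asymp32^{j/b}$. So $s_{j+1}\le Ks_j$ for a constant $K$ depending only on $k$. For fixed $T$ and large $j$, on $[s_j,s_j+T]$ atom $j$ contributes to $q_1-q_2$ a term with sign $(-1)^j$ and size at least
$$e^{4s}s^{-kb}/(C\log^2s).\tag{11}$$

The uniform part in the north contributes less. Its neurons have $|\theta|^2\le e^{4s}$. Those that are still above height $1/2$ at time $s/2$ have exponentially small measure, because $1-z$ grows exponentially there. The others have $z(s)\le Cs^{-b}$. By (10), those among them with $Y\ne0$ have measure $O(s^{-b})$. The total contribution to $q_1-q_2$ is $O(e^{4s}s^{-kb-b})$.

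**Step 3: the southern hemisphere.** Let $z_0=-\frac34$, $z_1=-\frac12$, $z_2=-\frac14$ and $B=2K^3(\Gamma+1)$. For $z\le0$, let $\Phi_1,\Phi_2$ be $C^2$ piecewise polynomials in $z$ with the following properties.

- Both are at most $\Gamma+1$ everywhere, and at most $-B$ on $[-1,z_0]$.
- On $[z_2,0]$ they coincide and take values in $[0,1]$. Near $0$ they equal $1-|z|^k$.
- $\Phi_2'>0$ on $[z_0,z_1]$ and $\Phi_1'>0$ on $[z_1,z_2]$. Both derivatives are positive at $z_0$ and at $z_2$.
- $\Phi_1=\Phi_2=\Gamma$ at some point of $(z_0,z_1)$.

Such functions exist. Let $\Phi_2$ rise through $\Gamma$ on $[z_0,z_1]$ and fall inside $(z_1,z_2)$. Let $\Phi_1$ rise to $\Gamma$ and fall inside $(z_0,z_1)$, then rise on $[z_1,z_2]$.

The resulting functions are $C^2$ and semialgebraic on the sphere, so the units are admissible. The last property gives $\gamma^*\ge\Gamma$.

Neurons never cross the equator, and they cross the heights $z_0,z_1,z_2$ only upward. By compactness there are $c_0<1$ and $T$ with two properties. If $c\le-c_0$ for a time $T$, every neuron in $[z_0,z_1]$ moves above $z_1$. If $c\ge c_0$ for a time $T$, every neuron in $[z_1,z_2]$ moves above $z_2$.

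**Step 4: the switching persists.** Let $s^*$ be the supremum of the times up to which every neuron at height at most $z_2$ has $|\theta|^2\le1/\epsilon_1$. Before $s^*$, these neurons contribute $O(1)$ to $M$, $q_1$ and $q_2$. The other southern neurons contribute at most $e^{4s}$ to $M$, and equal nonnegative amounts to $q_1$ and $q_2$. Hence
$$M\asymp q_1\asymp q_2\asymp e^{4s}$$
for large $s<s^*$, with constants independent of $\epsilon_1$.

By Step 2 and (11), on $[s_j,s_j+T]\cap[0,s^*)$ with $j$ large,
$$(-1)^j\log\frac{\lambda_2}{\lambda_1}=(-1)^j\int_{q_2}^{q_1}p(u)\frac{du}u\ \ge\ \frac{s^{1+\kappa-kb}}{C\log^2s}.$$
The right side tends to infinity. So there is $j_0$, independent of $\epsilon_1$, such that $(-1)^jc\le-c_0$ on these intervals for all $j\ge j_0$. We may also assume $s_{j_0}\ge T$. Let $\bar s$ be an upper bound on $s_{j_0+2}+T$ that is independent of $\epsilon_1$.

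Consider a neuron that enters $[z_0,z_2]$ at time $s'$, with $s'=0$ if it starts there. Until then its squared norm is at most $e^{-4Bs}$. Let $j\ge j_0$ be the least even index with $s_j\ge s'$. By Step 3, the neuron leaves the band by time
$$s_{j+1}+T\le\max(\bar s,\ 2K^3s'),$$
unless $s^*$ comes first. While it is in the band before $s^*$, our choice of $B$ gives
$$|\theta|^2\le e^{-4Bs'+4(\Gamma+1)s}\le e^{4(\Gamma+1)\bar s}.$$

Choose $\epsilon_1=\frac12e^{-4(\Gamma+1)\bar s}$. Then the bound defining $s^*$ holds with a factor of $2$ to spare. Growth rates are bounded, so $s^*=\infty$.

**Step 5: conclusion.** Both outputs diverge, so $\mathcal L\to0$. We have $U\le1$ above height $z_2$, and the neurons below that height contribute $O(1)$. Therefore
$$\gamma(W)\le\frac{q_1+q_2}{2M}\le1+O(e^{-4s}),\qquad\text{while}\qquad\gamma^*\ge\Gamma.$$

If the initialization is multiplied by $\alpha\ge1$, the same proof applies with all squared norms and outputs divided by $\alpha^2$. The lower bound on $p$ used in Step 4 only improves. ∎
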